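# Minimizing Compositions of Functions: The Optimal Number of Evaluations of Each Proximity Operator

Claude

*Autonomous unpublished manuscript*

We consider the minimization of $f_1(A_1x)+f_2(A_2x)$ when the matrices are known and the convex functions are accessible only through their proximity operators, with arbitrary step sizes. Bounds on a primal and a dual solution are given. For every pair of matrices and every accuracy, we determine how many evaluations of *each* operator a deterministic algorithm needs in the worst case, up to absolute constants and with no logarithmic gap. The answer for $f_i$ is an explicit sum involving the singular values of $A_i$ and a diagonal block of the projector onto the dual constraint space. A single algorithm attains both counts. Neither count can be improved in order, even if the other function is known in closed form. Only evaluations are counted, and no claim is made about arithmetic cost. The counts are worked out for the matrices of image deblurring.

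**Keywords:** proximity operator, oracle complexity, primal-dual algorithm, Gauss-Seidel method, deblurring

## 1. INTRODUCTION

The subject of this paper is the model

$$\min\{f_1(A_1x)+f_2(A_2x):x\in\mathbb R^n\},\tag{1}$$

where $A_i\in\mathbb R^{m_i\times n}$ and each $f_i$ is proper, lower semicontinuous and convex. Put $A=[A_1;A_2]$ and $f(w)=f_1(w_1)+f_2(w_2)$.

Chen, Shen, Suter and Xu [1] proposed two proximity algorithms for model (1). The first treats $f$ as one function, like the methods of [2, 3]. The second exploits the separability of $f$, by giving the blocks different step sizes and updating them in Gauss-Seidel order. Their convergence theorems cover both algorithms, and their experiments favor the second. This raises a question that convergence analysis does not answer. For a given pair of matrices, how much can be gained from separability, and how often must each proximity operator be evaluated?

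Let $R$ and $L$ bound a primal and a dual solution. Explicit splitting methods reach accuracy $\varepsilon$ in $O(\|A\|LR/\varepsilon)$ iterations [4, Theorem 15.4]. Lower bounds of this order are known for specially chosen matrices whose size grows with $1/\varepsilon$ [5, 6]. Sliding methods separate the costs of two terms, but see the matrices only through their norms [7]. Cutting-plane methods see them only through their dimensions [8, 9].

We show that the number of evaluations required for $f_i$ is of the order

$$\Lambda_i=\sum_{k\ge1}\log_+\frac{\sigma_{i,k}\,\tau_{i,k}\,LR}{k\,\varepsilon}.\tag{2}$$

Here $\sigma_{i,k}$ and $\tau_{i,k}$ are the square roots of the eigenvalues of

$$A_iA_i^\top\qquad\text{and}\qquad P_i=I-A_i(A^\top A)^+A_i^\top,$$

listed in decreasing order and set to zero for $k>m_i$. The result concerns deterministic algorithms, the worst case over all pairs of functions obeying the bounds $R$ and $L$, and free linear algebra.

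The main point is that there is no trade-off between the two counts. Solving an inner problem in $f_2$ for every evaluation of $f_1$ would multiply them. We instead construct one algorithm that evaluates each operator only as often, in order, as would be necessary if the other function were completely known.

Section 2 states the theorem and derives a stopping certificate. Section 3 presents the algorithm and proves the upper bound. Section 4 proves the lower bound. Section 5 compares the result with earlier work, Section 6 treats deblurring, and Section 7 concludes.

## 2. DUAL FORMULATION AND MAIN THEOREM

Norms are Euclidean or spectral, $\|u\|_Q^2=\langle Qu,u\rangle$, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes absolute constants. Let $\mathcal Y=\ker A^\top$. The map $E_i:\mathcal Y\to\mathbb R^{m_i}$, $y\mapsto y_i$, satisfies $E_iE_i^*=P_i$.

The class $\mathcal F(R,L)$ consists of the pairs $(f_1,f_2)$ for which there is $(\hat x,\hat y)$ with

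$$\hat y\in\mathcal Y,\qquad \hat y_i\in\partial f_i(A_i\hat x)\ \ (i=1,2),\qquad\|\hat x\|\le R,\qquad\|\hat y\|\le L.\tag{3}$$

The first two conditions are the characterization of solutions used in [1]. An *$\varepsilon$-solution* is a pair $(x,w)$ with

$$f(w)-f(A\hat x)\le\varepsilon,\qquad\|w-Ax\|\le\varepsilon/L.$$

If $f$ is $L$-Lipschitz, this implies $f(Ax)-f(A\hat x)\le2\varepsilon$.

A *call to $f_i$* chooses $z$ and $t>0$ and receives $w=\operatorname{prox}_{tf_i}(z)$. It thereby also obtains $g=(z-w)/t\in\partial f_i(w)$. By Moreau's decomposition, evaluating the proximity operator of $f_i^*$ is the same thing. An algorithm knows $A_1,A_2,R,L,\varepsilon$ and may compute arbitrarily between calls.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for all $A_1,A_2$ and all $R,L,\varepsilon>0$.*

*(i) One deterministic algorithm finds an $\varepsilon$-solution for every pair in $\mathcal F(R,L)$, using at most $C(1+\Lambda_1)$ calls to $f_1$ and at most $C(1+\Lambda_2)$ calls to $f_2$.*

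*(ii) For each $i$ there is a fixed function $f_{3-i}$ with the following property. Every deterministic algorithm that finds an $\varepsilon$-solution for all pairs in $\mathcal F(R,L)$ with this $f_{3-i}$ makes at least $\Lambda_i/C-1$ calls to $f_i$ on one of them. This remains true if calls also return the value $f_i(w)$.*

Replacing $A_i,f_i,\varepsilon$ by $RA_i,f_i/L,\varepsilon/L$, we assume $R=L=1$ until the end of Section 4. Put $a_{i,k}=\sigma_{i,k}\tau_{i,k}/\varepsilon$. Let $\nu_i$ be the number of $k$ with $a_{i,k}>k$, and let $\mu_i=\nu_i+1$. We omit the block index when one block is discussed.

**Lemma 2.2.** *We have $\mu\le2+2\Lambda$, and there is $t>0$ with*

$$\sum_k\Big(\log_+\frac{\sigma_k^2}{\mu t\varepsilon}+\log_+\frac{t\tau_k^2}{\mu\varepsilon}\Big)\le2\Lambda.$$

PROOF. If $\nu\ge1$, then $a_k>\nu$ for $k\le\nu$. Hence $\Lambda\ge\log(\nu^\nu/\nu!)\ge(\nu-1)\log2$, which gives the first claim.

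The sequence $\alpha_k=\sigma_k^2/(\mu\varepsilon)$ is nonincreasing, and $\beta_k=\mu\varepsilon/\tau_k^2\in(0,\infty]$ is nondecreasing. Their ratio is $(a_k/\mu)^2$. Let $l$ be the number of $k$ with $\alpha_k>\beta_k$. Then $l\le\nu$, because $a_\mu\le\mu$. With $\alpha_0=\infty$ and $\beta_0=0$, choose a finite $t>0$ such that

$$\max\{\beta_l,\alpha_{l+1}\}\le t\le\min\{\alpha_l,\beta_{l+1}\}.$$

The sum then equals $2\sum_{k\le l}\log(a_k/\mu)\le2\Lambda$. $\square$

Fix this step size $t_i$ for block $i$, and define

$$\mathcal P=\{(x,y):\|x\|\le1,\ y\in\mathcal Y,\ \|y\|\le2\},\qquad p_i(x,y)=\Big(\frac{A_ix}{\sqrt{t_i\varepsilon}},\ \sqrt{\frac{t_i}{\varepsilon}}\,y_i\Big).$$

For $p=(p',p'')$, write $\kappa(p)=\langle p',p''\rangle$ and $Jp=(p'',p')$. Since $\langle Ax,y\rangle=0$ on $\mathcal P$,

$$\kappa(p_1(x,y))+\kappa(p_2(x,y))=0.\tag{4}$$

Let $\Gamma_i$ be the block diagonal matrix whose blocks are $A_iA_i^\top/(\mu_it_i\varepsilon)$ and $t_iP_i/(\mu_i\varepsilon)$, with every eigenvalue below $1$ raised to $1$. By Lemma 2.2 and the definition of $\mathcal P$,

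$$\Gamma_i\succeq I,\qquad\log\det\Gamma_i\le2\Lambda_i,\qquad\|p_i(x,y)\|^2_{\Gamma_i^{-1}}\le5\mu_i\quad\text{on }\mathcal P.\tag{5}$$

In particular $\|p_i(x,y)\|\le\rho_i$ on $\mathcal P$, where $\rho_i^2=5\mu_i\|\Gamma_i\|$.

A *call at* $c=p_i(x,y)$, with $(x,y)\in\mathcal P$, is the call with $z=A_ix+t_iy_i$ and $t=t_i$. Scaled like $p_i$, its answer $(w,g)$ has the form $q=c+(r,-r)$. We attach to it the affine function

$$\ell(p)=\langle Jq,p\rangle-\kappa(q).$$

Direct computation gives

$$\ell(c)=\kappa(c)+\|r\|^2,\qquad\nabla\ell=Jc+(-r,r).\tag{6}$$

Let $\psi_i$ be the maximum of the functions $\ell$ obtained so far from $f_i$. This is the Fitzpatrick function [11] of the data. The next result is an accuracy certificate in the sense of [12].

**Proposition 2.3.** *Suppose both functions have been called. Then $|\psi_i(p_i(x,y))|\le12\rho_i^2$ on $\mathcal P$. If*

$$\psi_1(p_1(x,y))+\psi_2(p_2(x,y))\ge-1\quad\text{for all }(x,y)\in\mathcal P,\tag{7}$$

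*then an $\varepsilon$-solution can be computed without further calls.*

PROOF. Let $\hat p=p_i(\hat x,\hat y)$. Monotonicity of $\partial f_i$ gives $\kappa(q-\hat p)\ge0$. The two components of $q-\hat p$ have the same sum as those of $c-\hat p$. Therefore $\|q-\hat p\|^2\le2\|c-\hat p\|^2\le8\rho_i^2$. So $\|q\|\le4\rho_i$, and $|\ell(p)|\le12\rho_i^2$ whenever $\|p\|\le\rho_i$.

Assume (7). By the minimax theorem, (7) remains true when each $\psi_i$ is replaced by a suitable convex combination of its pieces. Let $\bar w_i$ be the same combination of the returned points. Each piece satisfies

$$\varepsilon\,\ell(p_i(\hat x,y))=\langle w,y_i\rangle+\langle g,A_i\hat x-w\rangle\le\langle w,y_i\rangle+f_i(A_i\hat x)-f_i(w).$$

Hence $f(\bar w)-f(A\hat x)-\langle\bar w,y\rangle\le\varepsilon$ for all $y\in\mathcal Y$ with $\|y\|\le2$. Put $\bar x=A^+\bar w$ and $\delta=\|\bar w-A\bar x\|$. Maximizing over $y$ gives $f(\bar w)-f(A\hat x)+2\delta\le\varepsilon$. Condition (3) gives $f(\bar w)-f(A\hat x)\ge-\delta$. Thus $(\bar x,\bar w)$ is an $\varepsilon$-solution. $\square$

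## 3. A SEQUENTIAL PROXIMITY ALGORITHM AND ITS COMPLEXITY ANALYSIS

We use three classical facts.

- **Grünbaum's inequality** [13, Lemma 5.12]. Under a log-concave probability density, a closed half-space containing the mean has probability at least $1/e$.
- **Prékopa's theorem** [14]. If $\pi$ is Gaussian and $\mathcal C$ is convex, then $v\mapsto\log\pi(\mathcal C+v)$ is concave.
- **Šidák's inequality** [15]. Under a centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

Let $\pi=N(0,\Sigma)$ be nondegenerate, and let $\mathcal C$ be a closed convex set with nonempty interior. Define

$$Z_{\mathcal C}(\lambda)=\log\int_{\mathcal C}e^{\langle\lambda,u\rangle}\,d\pi(u),\qquad H_{\mathcal C}=Z_{\mathcal C}^*.$$

Then $H_{\mathcal C}(u)\ge\frac12\|u\|^2_{\Sigma^{-1}}$. If $\lambda\in\partial H_{\mathcal C}(u)$, then $u=\nabla Z_{\mathcal C}(\lambda)$ is the mean of the log-concave law proportional to $e^{\langle\lambda,\cdot\rangle}1_{\mathcal C}\,\pi$.

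**Lemma 3.1.** *Let $\mathcal C'\subseteq\mathcal C$ be two such sets, let $\lambda\in\partial H_{\mathcal C}(u)$, and put*

$$B(u')=H_{\mathcal C'}(u')-H_{\mathcal C}(u)-\langle\lambda,u'-u\rangle.$$

*(a) $B(u')\ge\frac12\|u'-u\|^2_{\Sigma^{-1}}$.*

*(b) If $\mathcal C'$ lies in a closed half-space whose interior misses $u$, then $B(u')\ge0.45$.*

*(c) If $\mathcal S=-\mathcal S$ and $v+\mathcal S\subseteq\mathcal C$, then $H_{\mathcal C}(v)\le\frac12\|v\|_{\Sigma^{-1}}^2-\log\pi(\mathcal S)$.*

PROOF. (a) We have $Z_{\mathcal C}(\lambda)=\frac12\|\lambda\|_\Sigma^2+\log\pi(\mathcal C-\Sigma\lambda)$, and the last term is concave. Hence $Z_{\mathcal C}(\lambda+\delta)\le Z_{\mathcal C}(\lambda)+\langle u,\delta\rangle+\frac12\|\delta\|^2_\Sigma$ for all $\delta$. Take conjugates and use $H_{\mathcal C'}\ge H_{\mathcal C}$.

(b) By Grünbaum's inequality, $B(u')\ge Z_{\mathcal C}(\lambda)-Z_{\mathcal C'}(\lambda)\ge\log\frac e{e-1}>0.45$.

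(c) Translate the integral over $v+\mathcal S$ and use $\cosh\ge1$. For every $\lambda'$ this gives $Z_{\mathcal C}(\lambda')\ge\langle\lambda',v\rangle-\frac12\|v\|^2_{\Sigma^{-1}}+\log\pi(\mathcal S)$. $\square$

Each block has its own Gaussian law. Let $M_i=\lceil C_1(1+\Lambda_i)\rceil+1$, where $C_1$ is fixed in Theorem 3.3. Let $\pi_i=N(0,\Sigma_i)$ be the law of $(p,\theta)\in\mathbb R^{2m_i}\times\mathbb R^{M_i}$, where the following are independent:

$$p\sim N(0,\Gamma_i/100),\qquad\theta_1\sim N(0,\rho_i^4),\qquad\theta_j-\theta_{j-1}\sim N(0,10^{-4})\quad(j\ge2).$$

Suppose $N$ calls to $f_i$ have been made, at $c_1,\dots,c_N$, producing $r_j$ and $\ell_j$. Put

$$\mathcal C_i=\{(p,\theta):\ell_j(p)-\|r_j\|^2\le\theta_j,\ j\le N\},\qquad H_i=H_{\mathcal C_i}.$$

The random walk $\theta$ is the essential device. In the gradient (6), the term $(-r,r)$ is controlled by the margin $\|r\|^2$ built into the cut. The term $Jc$ is not. It does, however, change slowly from call to call, so a random walk can follow it cheaply.

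The two blocks are coupled only through their means. Let

$$\mathcal K=\Big\{(u_1,u_2):u_i=(p_i(x,y),\vartheta_i\mathbf 1),\ (x,y)\in\mathcal P,\ \vartheta_1+\vartheta_2\le0\Big\},\qquad T_i=\frac1{1+\Lambda_i}.$$

---

**Algorithm 1** Sequential Proximity Algorithm for Model (1)

**Initialization:** call $f_1$ and $f_2$ once each at $c=0$.

**while** (7) fails **do**

1. Minimize $T_1H_1(u_1)+T_2H_2(u_2)$ over $\mathcal K$, obtaining $(x,y,\vartheta_1,\vartheta_2)$.
2. Let $i$ be the first index with $\vartheta_i\le\kappa(p_i(x,y))$. One exists by (4).
3. Call $f_i$ at $p_i(x,y)$, and update $\psi_i$ and $\mathcal C_i$.

**Output:** the pair given by Proposition 2.3.

---

**Lemma 3.2.** *Suppose $1\le N\le M_i$ calls have been made to $f_i$, with $c_1=0$. Let $p=p_i(x,y)$ with $(x,y)\in\mathcal P$, and let $v=(p,(\psi_i(p)+\frac12)\mathbf 1)$. Then $v\in\operatorname{int}\mathcal C_i$ and*

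$$H_i(v)\le C(1+\Lambda_i)+0.36\,N+0.36\sum_{j=2}^N\|c_j-c_{j-1}\|^2_{\Gamma_i^{-1}},$$

*where $C$ does not depend on $M_i$.*

PROOF. The point $v$ satisfies the $j$th constraint with slack at least $\frac12+\|r_j\|^2$, so it is interior. For a perturbation $(\xi,\theta)$, put $X_j=12(\langle Jc_j,\xi\rangle-\theta_j)$. Define

$$\mathcal S=\{(\xi,\theta):|X_j|\le3,\ \ |\langle(-r_j,r_j),\xi\rangle|\le\|r_j\|\ \text{ for }j\le N\}.$$

By (6) and $\frac14+\|r\|\le\frac12+\|r\|^2$, we have $v+\mathcal S\subseteq\mathcal C_i$. By (5) and Proposition 2.3, $\frac12\|v\|^2_{\Sigma^{-1}}\le250\mu+85$. In view of Lemma 3.1(c), it remains to bound $\pi(\mathcal S)$ from below.

Let $\pi'$ be obtained from $\pi$ by replacing $\Gamma$ with $J\Gamma^{-1}J$. Since $J\Gamma^{-1}J\preceq I\preceq\Gamma$, a comparison of densities gives $\pi\ge\pi'/\det\Gamma$. Let $G$ be the covariance matrix of $X=(X_j)_{j\le N}$ under $\pi'$. Let $\pi''$ be the probability law proportional to $e^{-\|X\|^2/2}\pi'$. Then $\pi'\ge\det(I+G)^{-1/2}\pi''$.

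The law $\pi''$ is centered Gaussian, its covariance is dominated by that of $\pi'$, and each $X_j$ has variance at most $1$ under it. Thus each of the $2N$ slabs defining $\mathcal S$ has half-width at least three standard deviations. Šidák's inequality gives $-\log\pi''(\mathcal S)\le0.006N$.

The matrix $I+G$ is the covariance of $X$ plus an independent standard Gaussian vector. Pass to successive differences, a transformation of determinant one, and apply Hadamard's inequality:

$$\det(I+G)\le(1+144\rho^4)\prod_{j=2}^N\Big(2+1.44\,\|c_j-c_{j-1}\|^2_{\Gamma^{-1}}+0.0144\Big).$$

Using $\frac12\log(2+a)\le0.347+a/4$, we obtain

$$-\log\pi(\mathcal S)\le\log\det\Gamma+\tfrac12\log(1+144\rho^4)+0.36N+0.36\sum_{j=2}^N\|c_j-c_{j-1}\|^2_{\Gamma^{-1}}.$$

Finally, $\rho^2\le5\mu\det\Gamma$. The claim follows from (5) and Lemma 2.2. $\square$

**Theorem 3.3.** *For a suitable absolute constant $C_1$, Algorithm 1 is well defined and returns an $\varepsilon$-solution after at most $M_i$ calls to $f_i$, for $i=1,2$.*

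PROOF. Suppose (7) fails at some $(x,y)\in\mathcal P$. The corresponding points $v_1,v_2$ of Lemma 3.2 then form an element of $\mathcal K$. By Lemma 3.1(c), $H_i$ is finite on $\operatorname{int}\mathcal C_i$, and hence continuous at $v_i$. The objective in Step 1 is lower semicontinuous and coercive. It therefore has a minimizer $u$, and there are $\lambda_i\in\partial H_i(u_i)$ with

$$\sum_iT_i\langle\lambda_i,u_i'-u_i\rangle\ge0\quad\text{for all }u'\in\mathcal K.\tag{8}$$

Denote the minimum value by $\Phi$. Before any call is made, the minimizer is $0$ and $\Phi=0$. So the two initial calls are also made at a minimizer, and both satisfy the inequality in Step 2.

Compare the minimizations at any two times. By (8), the increase of $\Phi$ is at least $T_1B_1+T_2B_2$, where $B_i\ge0$ is the quantity in Lemma 3.1 for block $i$. We use this in two ways. Let $N_i$ be the current number of calls to $f_i$.

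First, take consecutive times. By (6) and Step 2, the new constraint is not satisfied strictly at the old point $u_i$. Lemma 3.1(b) gives

$$\Phi\ge0.45\,(T_1N_1+T_2N_2).\tag{9}$$

Second, take the times of successive calls to $f_i$, however many calls to the other function lie between them. Lemma 3.1(a) gives, for each $i$,

$$\Phi\ge50\,T_i\sum_{j=2}^{N_i}\|c_j-c_{j-1}\|^2_{\Gamma_i^{-1}}.\tag{10}$$

Now $\Phi\le T_1H_1(v_1)+T_2H_2(v_2)$. Lemma 3.2, together with (9) and (10), yields

$$\Phi\le2C+\Big(\frac{0.36}{0.45}+\frac{2\cdot0.36}{50}\Big)\Phi\le2C+0.82\,\Phi.$$

Hence $\Phi\le12C$, and (9) gives $N_i\le27C(1+\Lambda_i)$ whenever (7) fails. Take $C_1=27C$. An unused coordinate of $\theta$ is then always available for the next call, and the algorithm stops within the stated counts. $\square$

This proves Theorem 2.1(i).

## 4. LOWER BOUND ANALYSIS

By symmetry we treat $i=1$, and we drop this index from $\sigma,\tau,a,\nu,\Lambda$. We may assume $\Lambda>0$. We fix $f_2$ in advance and construct $f_1$ while answering the calls.

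### 4.1. Compatible Answers

For $(\hat x,\hat y)$ satisfying (3), put

$$\Delta_i(w)=f_i(w)-f_i(A_i\hat x)-\langle\hat y_i,w-A_i\hat x\rangle\ge0.$$

**Lemma 4.1.** *Fix $f_2$. Suppose any $N+1$ adaptive calls to $f_1$ can be answered so that the answers agree with some pair in $\mathcal F(1,1)$, and every returned point $w$ has $\Delta_1(w)>3\varepsilon$. Then no deterministic algorithm succeeds on all pairs with this $f_2$ using at most $N$ calls to $f_1$.*

PROOF. Run the algorithm against these answers, and let $(x,w)$ be its output. Make the further call $w'=\operatorname{prox}_{2\varepsilon f_1}(w_1)$, and use any remaining calls arbitrarily. If $(x,w)$ is an $\varepsilon$-solution of the resulting pair, then

$$\Delta_1(w_1)+\Delta_2(w_2)=f(w)-f(A\hat x)-\langle\hat y,w-Ax\rangle\le2\varepsilon.$$

Consequently $\Delta_1(w')\le\Delta_1(w_1)+\|w'-w_1\|-\|w'-w_1\|^2/(4\varepsilon)\le3\varepsilon$, a contradiction. $\square$

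A *jet* is a tuple $(w,g,\phi,\phi^*)$ with $\phi+\phi^*=\langle w,g\rangle$. Its *tangent* is $\langle g,\cdot\rangle-\phi^*$. Two jets are *compatible* if

$$\phi+\tilde\phi^*\ge\langle w,\tilde g\rangle\quad\text{and}\quad\tilde\phi+\phi^*\ge\langle\tilde w,g\rangle.$$

Given a compact family of pairwise compatible jets, let $h$ be the maximum of their tangents. Then $h(w)=\phi$, $h^*(g)=\phi^*$ and $g\in\partial h(w)$ for each member. By the Fenchel-Young inequality, every jet of $h$ is compatible with the family.

The following changes of coordinates preserve compatibility:

- *Recentering* at $(\omega,\gamma)$ gives $(w-\omega,\ g-\gamma,\ \phi-\langle\gamma,w-\omega\rangle,\ \phi^*-\langle\omega,g\rangle)$.
- *Scaling* by a matrix $S\succ0$ at level $s>0$ gives $(S^{-1/2}w/\sqrt s,\ S^{1/2}g/\sqrt s,\ \phi/s,\ \phi^*/s)$.

In the new coordinates, a call asks for a jet with $w+Qg=z$, where $Q$ is a positive multiple of $S^{-1}$.

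The zero jet of the current coordinates is the *center*. It is compatible with every jet having $\phi,\phi^*\ge0$. At the end of each construction, we let $f_1$ be the maximum of the tangents of the answers and of the center, in the original coordinates. If the center is $(A_1\hat x,\hat y_1)$, then each answer has $\Delta_1(w)=s\phi$.

Given symmetric matrices $D,D'$, a jet has *clearance* $\beta$ if

$$\phi\ge\beta(1+\|Dw\|),\qquad\phi^*\ge\beta(1+\|D'g\|).$$

Dividing the level by $b^2$, where $b\ge1$, turns clearance $\beta$ into clearance $b\beta$.

### 4.2. The Leading Singular Value

**Lemma 4.2.** *There is $f_2$ such that every algorithm succeeding with $N$ calls to $f_1$ has $\log a_1\le20(N+1)$.*

PROOF. Choose unit vectors $x^0$ and $y^0\in\mathcal Y$ with $A_1x^0=\sigma_1e$ and $y^0_1=\tau_1e'$, where $e,e'$ are unit vectors. Choose the sign of $y^0$ so that $\langle e,e'\rangle\le0$. Then $\kappa_0=\langle A_2x^0,y_2^0\rangle\ge0$.

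Call $(0,0)$, $(30,60)$ and $(90,90)$ *digits*. Let $\mathcal M\subset[0,1]^2$ be the set of sums $\sum_{j\ge1}10^{-4j}d_j$ with digits $d_j$. Comparing first differing digits shows that $\mathcal M$ is monotone. It therefore lies in the graph of $\partial\chi$ for a closed proper convex function $\chi$ on $\mathbb R$ [16, Section 24].

If $\kappa_0>0$, put $f_2=\kappa_0\chi(\langle y_2^0,\cdot\rangle/\kappa_0)$. Otherwise let $f_2$ be the indicator of $\{y_2^0\}^\perp$. In both cases

$$\beta y_2^0\in\partial f_2(\alpha A_2x^0)\quad\text{for all }(\alpha,\beta)\in\mathcal M.\tag{11}$$

Take $D=D'=I$ and $S=(\sigma_1/\tau_1)I$. We answer call $j$ at level $\sigma_1\tau_110^{-8j}$. Assume inductively that the earlier answers have clearance $10^4$ at this level, and let the call be $w+tg=z$.

Recentering at $(\alpha e,\beta e')$ subtracts $\alpha e+t\beta e'$ from $z$. For $\alpha,\beta\ge0$, this vector has norm at least $|\alpha-t\beta|$. That is at least $8(1+t)$ for the digit $(90,90)$ if $t\le3/4$, and for the digit $(30,60)$ if $t\ge3/4$. So one of the three digits leaves $\|z\|\ge4(1+t)$, and we recenter accordingly. The earlier answers keep clearance $(10^4-8100)/91>4$.

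The jets $(v,v,\frac12\|v\|^2,\frac12\|v\|^2)$ with $\|v\|\le4$ are compatible with one another and with the earlier answers. Answer the call using the maximum $h$ of all these tangents, and then discard the auxiliary jets.

Both $h$ and $h^*$ equal $\frac12\|\cdot\|^2$ on the ball of radius $4$. If the answer had $\|w\|<4$ or $\|g\|<4$, then $w=g$ and $\|z\|<4(1+t)$, which is false. Hence $\phi\ge4\|w\|-8\ge1+\|w\|$, and likewise $\phi^*\ge1+\|g\|$. All answers now have clearance $1$, which becomes $10^4$ at the next level.

After $N+1$ calls, the center is $(\alpha A_1x^0,\beta y_1^0)$ for some $(\alpha,\beta)\in\mathcal M$. By (11), the pair $(\alpha x^0,\beta y^0)$ satisfies (3). Every answer has $\Delta_1\ge\sigma_1\tau_110^{-8(N+1)}$. Lemma 4.1 forces $a_1\le3\cdot10^{8(N+1)}$. $\square$

### 4.3. The Remaining Singular Values

The next lemma answers a number of calls proportional to $k$, while losing only a constant factor in clearance. It can be applied repeatedly in the same $2k$ dimensions.

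**Lemma 4.3.** *Let $k$ be a multiple of $2^{10}$, and let $U,V$ be orthogonal subspaces of dimension $k$. Let $D,D'$ be symmetric matrices of norm at most $1$, with*

$$D=I,\ \ D'=k^{-1/2}I\ \text{ on }U,\qquad D=k^{-1/2}I,\ \ D'=I\ \text{ on }V.$$

*Suppose finitely many compatible old jets $(w_j,g_j,\phi_j,\phi_j^*)$ have clearances $\beta_j\ge2$ with $\sum_j\beta_j^{-2}\le2^{-14}k$.*

*Consider $k/2^{10}$ adaptive calls $w+Qg=z$, where each $Q\succ0$ acts as a scalar on $U\oplus V$. They can be answered by new jets, keeping all jets compatible, so that the following holds. After recentering at some $(\omega,\gamma)\in V\times U$ with $\|\omega\|,\|\gamma\|\le\sqrt k/4$, the old jets have clearances $\beta_j/2$ and the new jets have clearance $1/2$.*

PROOF. On $V$, consider the quadratic form

$$F(v)=\sum_j\Big(\langle v,g_j/\phi_j^*\rangle^2+k^{-1}\langle v,w_j/\phi_j\rangle^2\Big).$$

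Its trace is at most $2\sum_j\beta_j^{-2}\le2^{-13}k$. Hence $F(v)\le2^{-12}\|v\|^2$ on a subspace $V_0$ of dimension $k/2$. Define $U_0\subset U$ in the same way, with $(w_j,\phi_j)$ and $(g_j,\phi_j^*)$ interchanged.

We keep the coordinates fixed and maintain $\omega\in V_0$ and $\gamma\in U_0$, initially zero. After $l$ calls we require $\|\omega\|^2,\|\gamma\|^2\le36l\le k/16$, together with

$$|\langle\gamma,w_j\rangle|\le\phi_j/4,\qquad|\langle\omega,g_j\rangle|\le\phi_j^*/4\qquad\text{for old jets},\tag{12}$$

$$\phi\ge1+\|Dw\|+\langle\gamma,w\rangle,\qquad\phi^*\ge1+\|D'g\|+\langle\omega,g\rangle\qquad\text{for new jets}.\tag{13}$$

Consider the next call, with $Q=tI$ on $U\oplus V$.

*Step 1: two directions.* Call $g_j$ frozen if $|\langle\omega,g_j\rangle|>\phi_j^*/16$. There are at most $256F(\omega)\le k/256$ frozen vectors. Let $W$ consist of the vectors in $V_0$ orthogonal to $z$, to $\omega$, to the frozen $g_j$, and to both vectors of each new jet. Then $\dim W\ge k/4$.

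Consider the symmetric polyhedron

$$\{v\in W:|\langle v,w_j\rangle|\le\phi_j/32\text{ for all }j\}.$$

It contains a line or has a vertex. At a vertex $v$, at least $k/4$ indices are active, so $F(v)\ge2^{-12}$ and $\|v\|\ge1$. In either case the polyhedron contains a unit vector $\xi$. This vector satisfies

$$|\langle\xi,w_j\rangle|\le\phi_j/32,\qquad|\langle\xi,g_j\rangle|\le\phi_j^*/64.$$

Symmetrically, there is a unit vector $\eta\in U_0$ with $|\langle\eta,g_j\rangle|\le\phi_j^*/32$ and $|\langle\eta,w_j\rangle|\le\phi_j/64$. It is orthogonal to $z$, to $\gamma$, to both vectors of each new jet, and to every $w_j$ with $|\langle\gamma,w_j\rangle|>\phi_j/16$.

*Step 2: a family of trial jets.* Put $d_0=(\xi-\eta)/\sqrt2$ and $d_1=(\xi+\eta)/\sqrt2$. Let $a,b$ range over the unit ball and $\varphi$ over $[-\pi/2,\pi/2]$. Define

$$d=d_0\cos\varphi+d_1\sin\varphi,\qquad\tilde w=\omega+D'a+\delta d,\qquad\tilde g=\gamma+Db-\delta d.$$

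Since $\|D\omega\|,\|D'\gamma\|\le1/4$, we have $\langle\tilde w,\tilde g\rangle=e_0+e_1\delta-\delta^2$ with $|e_0|\le3/2$ and $|e_1|\le2$. There is therefore a unique $\delta>0$ with $\langle\tilde w,\tilde g\rangle=-2$. It depends continuously on $(a,b,\varphi)$ and is smaller than $4$. The trial jet is $(\tilde w,\tilde g,-1,-1)$.

The trial jet is compatible with the new jets by (13), because $d$ is orthogonal to their vectors. For an old jet,

$$1+\langle w_j,\tilde g\rangle\le(1+\|Dw_j\|)+\frac{\phi_j}4+\frac{4\sqrt2\,\phi_j}{32}\le\phi_j.$$

The other compatibility inequality is symmetric.

*Step 3: the answer.* Answer the call using the maximum of the tangents of the old jets, the new jets and the trial jet. The resulting $(w,g)$ depends continuously on $(a,b,\varphi)$.

Kakutani's theorem [17] states that a correspondence from a compact convex set to itself, with closed graph and nonempty convex values, has a fixed point. It gives parameters such that, for their own answer $(w,g)$:

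- $a$ maximizes $\langle D'g,\cdot\rangle$ on the unit ball;
- $b$ maximizes $\langle Dw,\cdot\rangle$ on the unit ball;
- $\varphi$ minimizes $\varphi'\mapsto\varphi'\langle d_1,w\rangle$ on $[-\pi/2,\pi/2]$.

Return this answer and discard the trial jet. Their compatibility gives

$$\begin{aligned}\phi&\ge1+\|Dw\|+\langle\gamma,w\rangle-\delta\langle d,w\rangle,\\ \phi^*&\ge1+\|D'g\|+\langle\omega,g\rangle+\delta\langle d,g\rangle.\end{aligned}\tag{14}$$

*Step 4: restoring the invariants.* Since $z\perp\xi,\eta$, we have $\langle v,w\rangle=-t\langle v,g\rangle$ for $v\in\operatorname{span}\{\xi,\eta\}$. If $\langle d,w\rangle\le0$, then (14) already implies (13).

Otherwise $\langle d_1,w\rangle=0$. Indeed, a nonzero value would force $\varphi$ to an endpoint at which $\langle d,w\rangle<0$. It follows that $\zeta=\langle d_0,w\rangle\ge\langle d,w\rangle>0$ and

$$\langle\eta,w\rangle=-\zeta/\sqrt2,\qquad\langle\xi,g\rangle=-\zeta/(t\sqrt2).$$

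Replace $(\omega,\gamma)$ by $(\omega+6\xi,\gamma+6\eta)$. Because $6/\sqrt2>4>\delta$, the inequalities (14) now imply (13) for the answer.

Earlier new jets are unaffected, and the squared norms of $\omega$ and $\gamma$ increase by $36$. In (12), the frozen inner products do not change. The others are at most $\frac1{16}+\frac6{64}<\frac14$ times $\phi_j$ or $\phi_j^*$.

After the last call, recenter at $(\omega,\gamma)$. Here $\langle\omega,\gamma\rangle=0$, and the quantities $1+\|Dw\|$ and $1+\|D'g\|$ grow by a factor of at most $5/4$. By (12) and (13), the clearances are now $3\beta_j/5$ and $4/5$. $\square$

We now run this lemma on subspaces of increasing dimension. Put

$$\bar k=\nu/2^{11},\qquad\mathcal D=\{2^j:2^{10}\le2^j\le\bar k\},\qquad b_k=1+\log(a_k/\nu)\quad(k\le\nu).$$

The numbers $b_k$ are nonincreasing and at least $1$.

**Lemma 4.4.** *If $\mathcal D\neq\emptyset$, there is $f_2$ such that every algorithm succeeding with $N$ calls to $f_1$ has $\sum_{k\in\mathcal D}k\,b_{4k}\le CN$.*

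PROOF. For $k\in\mathcal D$, in increasing order, choose subspaces $V_k,U_k$ of dimension $k$, all mutually orthogonal. Take $V_k$ inside the span of the first $4k$ eigenvectors of $A_1A_1^\top$. Take $U_k$ inside the span of the first $4k$ eigenvectors of $P_1$. This is possible because the earlier subspaces have total dimension less than $2k$.

Let $\mathcal V=\bigoplus V_k$ and $\mathcal U=\bigoplus U_k$. Let $f_2$ be the indicator of the subspace $A_2A_1^+\mathcal V$.

On $U_k\oplus V_k$, define $D,D'$ as in Lemma 4.3, and put $S=(\sigma_{4k}/\tau_{4k})I$. On the orthogonal complement of $\mathcal U\oplus\mathcal V$, put $D=D'=0$ and $S=I$.

Let $s^{(k)}=\sigma_{4k}\tau_{4k}/\bar k$. We use the levels $s_l=s^{(2^{10})}256^{-l}$, for $l=0,1,\dots$, as long as $s_l\ge8\varepsilon$. At level $s_l$, apply Lemma 4.3 with $(U_k,V_k)$, where $k=k_l$ is the largest element of $\mathcal D$ satisfying $s_l\le s^{(k)}$.

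The sequence $k_l$ is nondecreasing, and a jet created $j$ levels earlier has clearance $8^j$. Thus at level $s_l$,

$$\sum\beta^{-2}\le2^{-10}k_l\sum_{j\ge1}64^{-j}\le2^{-14}k_l,$$

so the lemma applies. At the last level $s$, every answer has clearance at least $1/2$, and hence $s\phi\ge4\varepsilon$.

Let $(\hat w,\hat g)\in\mathcal V\times\mathcal U$ be the final center, in the original coordinates. Put $\hat x=A_1^+\hat w$ and $\hat y=E_1^+\hat g\in\mathcal Y$. A recentering at level $s$ with dimension $k$ contributes at most $\frac14\sqrt{sk/(\sigma_{4k}\tau_{4k})}$ to the norm of each. Summing two geometric series gives

$$\|\hat x\|,\|\hat y\|\le\frac14\cdot\frac{16}{15}\sum_{k\in\mathcal D}\sqrt{k/\bar k}<1.$$

For $v\in\mathcal V$ we have $\langle\hat y_2,A_2A_1^+v\rangle=-\langle\hat g,v\rangle=0$. Hence $\hat y_2\in\partial f_2(A_2\hat x)$, and (3) holds.

It remains to count the calls answered. For $k\in\mathcal D$, the number of levels in $[8\varepsilon,s^{(k)}]$ is at least

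$$\lfloor1+\log_{256}(a_{4k}/\nu)\rfloor\ge b_{4k}/12.$$

Also, $k_l$ is at least half the sum of the elements of $\mathcal D$ not exceeding it. So the number of calls answered is

$$2^{-10}\sum_lk_l\ge\frac{2^{-11}}{12}\sum_{k\in\mathcal D}k\,b_{4k}.$$

Lemma 4.1 completes the proof. $\square$

PROOF OF THEOREM 2.1(ii). If $\mathcal D$ is empty, then $\nu<2^{21}$ and $\Lambda\le2^{21}\log a_1$. Lemma 4.2 then suffices.

Otherwise, use $\nu^\nu/\nu!\le e^\nu$ and the monotonicity of $b_k$:

$$\Lambda\le\sum_{k\le\nu}b_k\le2^{12}\sum_{k\le\bar k}b_k\le2^{12}\Big(2^{12}b_1+4\sum_{k\in\mathcal D}k\,b_{4k}\Big).$$

Here $b_1\le\log a_1$. Take $f_2$ from Lemma 4.2 or from Lemma 4.4, according to which of the two terms is larger. The jets include function values, so the argument also covers calls that return them. $\square$

## 5. CONNECTIONS TO EXISTING ALGORITHMS AND BOUNDS

### 5.1. Connection to Jacobi and Gauss-Seidel Proximity Algorithms

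Both algorithms of [1] call each function once per iteration. So do the methods of [2, 3], and ADMM applied to the constraint $w=Ax$. By Theorem 2.1(ii), any deterministic scheme of this kind needs order $\max\{\Lambda_1,\Lambda_2\}$ iterations on $\mathcal F(R,L)$, whatever its step sizes, averaging or linear solves.

A scheme making its two calls simultaneously can simulate Algorithm 1 within that order. The Gauss-Seidel order is therefore worth at most a constant factor in the optimal iteration count. In contrast, calling the two functions at different frequencies can save an unbounded factor on the smaller count.

### 5.2. Connection to Sliding and Cutting-Plane Methods

Accelerated sliding [7] separates the gradient counts of two smooth terms according to their smoothness constants. Combined with smoothing, it gives counts of order $\|A_i\|L_iR/\varepsilon$ for $L_i$-Lipschitz functions, with inexpensive iterations. Spectral decay has been exploited for quadratic objectives and for objectives with Lipschitz Hessians [10]. Theorem 2.1 gives separate, spectrum-dependent counts for arbitrary convex functions in the class.

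The closest predecessor of Algorithm 1 is the method of Dong, Jiang, Lee, Padmanabhan and Ye [9]. It minimizes a decomposable sum with a total number of subgradient calls nearly linear in the sum of the block dimensions. From it we borrow the idea of cutting one block at a time at the mean of an exponentially tilted law. The function $H_{\mathcal C}$ is a Gaussian version of the entropic barrier [18].

The additions here are the weights $T_i$, the covariances $\Gamma_i$ and the random-walk offsets. They provide, respectively, the separate counts, the spectral dependence, and the order $1/\varepsilon$ in high dimension.

### 5.3. Connection to Earlier Lower Bounds

Woodworth and Srebro [5] obtained the order $LR/\varepsilon$ for sums of two Lipschitz functions with proximity oracles, in sufficiently high dimension. For $A_1=A_2=I$, formula (2) gives the same order on $\mathcal F(R,L)$ when $1\le LR/\varepsilon\le n$. Beyond that range it gives $n\log(eLR/(n\varepsilon))$. Ouyang and Xu [6] choose a hard matrix that is accessed through products. In Theorem 2.1 the matrices are arbitrary and fully known.

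Our construction uses the resisting oracle and the orthogonal directions of Nemirovski and Yudin [8], together with convex interpolation [16]. Freezing nearly tight constraints is a device from discrepancy theory [19].

## 6. APPLICATIONS TO IMAGE DEBLURRING

Let $K$ be an $n\times n$ blurring matrix with $\|K\|=1$. Put $X=LR/\varepsilon\ge1$ and

$$\Lambda_K=\sum_{k\le n}\log_+\frac{\sigma_k(K)X}k,\qquad\Lambda_I=\sum_{k\le n}\log_+\frac Xk.$$

By Stirling's formula, $1+\Lambda_I$ is of order $X$ when $X\le n$. The quantity $\Lambda_K$ can be much smaller:

- If $\sigma_k(K)\le k^{-\alpha}$, then $\Lambda_K=O_\alpha(X^{1/(1+\alpha)})$.
- If $\sigma_k(K)\le e^{-\alpha(k-1)}$ with $\alpha>0$, then $\Lambda_K=O(\log X+\alpha^{-1}\log^2X)$.

Two elementary facts about sums of the form (2) are used below. Doubling all the $a_k$ gives a sum of at most $\log2+3\Lambda$, as is seen by grouping the indices in pairs. Keeping only the first half of an even number of terms loses at most a factor of $2$.

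### 6.1. The Total Variation Splitting

Take $A_1=K$ and $A_2=B$, the $2n\times n$ gradient matrix of [1], for a square image of even side length. The eigenvalues of $B^\top B$ are

$$4\sin^2\frac{j\pi}{2\sqrt n}+4\sin^2\frac{l\pi}{2\sqrt n},\qquad0\le j,l<\sqrt n.$$

All are at most $8$, and at least $n/2$ of them are at least $2$. Since $\dim\ker B^\top>n$, we have $\tau_{2,k}=1$ for $k\le n$.

Let $\mathcal E$ be spanned by the eigenvectors of $B^\top B$ with eigenvalue at least $2$. The vectors $u$ with $K^\top u\in\mathcal E$ form a space of dimension at least $n/2$. Each extends to $(u,-B(B^\top B)^+K^\top u)\in\mathcal Y$, whose second component has squared norm at most $\|u\|^2/2$. Hence $\tau_{1,k}^2\ge2/3$ for $k\le n/2$. Theorem 2.1 now gives the following.

**Corollary 6.1.** *For the pair $(K,B)$, the optimal deterministic counts on $\mathcal F(R,L)$ are of order $1+\Lambda_K$ for the fidelity term and $1+\Lambda_I$ for the regularizer. They are attained simultaneously.*

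For $X\le n$, the $O(X)$ iteration bound of explicit splitting is thus of optimal order for these particular matrices. Nevertheless, when the spectrum of $K$ decays, most calls to the fidelity term can be avoided. The lower bounds concern the class $\mathcal F(R,L)$, not the specific functions of the L1-TV or L2-TV models.

### 6.2. Splitting with a Denoiser

Take $A_1=K$ and $A_2=I$, so that a call to $f_2$ solves a full denoising problem. Then

$$P_1=(I+KK^\top)^{-1},\qquad P_2=I-(I+K^\top K)^{-1}.$$

For both blocks, $\sigma_k(K)/\sqrt2\le\sigma_{i,k}\tau_{i,k}\le\sigma_k(K)$. Both optimal counts are therefore of order $1+\Lambda_K$.

If instead $f$ is a general convex function of $(Kx,x)$, Theorem 2.1 applied to the pair $([K;I],0)$ gives the order $1+\Lambda_I$. For an exponentially decaying spectrum and $X\le n$, separability thus lowers the complexity from order $X$ to a polylogarithm of $X$.

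## 7. CONCLUSION

For every pair of matrices, formula (2) gives the optimal deterministic number of evaluations of each proximity operator in model (1) on the class $\mathcal F(R,L)$, up to absolute constants. One algorithm attains both counts. We have not proved a lower bound for randomized algorithms or treated three or more functions. Algorithm 1 requires integrals over convex sets, and attaining the same counts with inexpensive iterations remains open.
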